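# Lower Bounds for Local Marginal Representations of Probabilities on Graphical Structures

Claude

*Autonomous unpublished manuscript*

SUMMARY

Once the moral graph of a causal network has been triangulated, the log posterior probability of a configuration is a sum of terms, each obtained from one clique. So are the posterior entropy and the log probability of the evidence. We ask whether smaller sets would serve if an approximate answer were accepted. We admit any sum whose terms are arbitrary functions, fixed in advance, of the exact prior marginal, the exact posterior marginal and the conditional probability tables of at most $k$ nodes. For $2\le k\le cn/(\log n)^3$ we construct a network of $n$ binary nodes and bounded degree on which every such sum is wrong by at least $cn/(\log k)^2$ bits for some choice of tables, logical links being allowed. For the entropy, both the error and the range of $k$ are best possible up to logarithmic factors. We then transfer the example to every undirected graph of large treewidth $\tau$, with a sufficiently large fixed number of states per node. Sets of $\tau+1$ nodes give exact answers there, whereas sets of $\tau/(\log\tau)^{O(1)}$ nodes leave a worst-case error of $\tau/(\log\tau)^{O(1)}$ bits. No complexity-theoretic assumption is used.

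*Keywords*: CAUSAL NETWORK; CLIQUE MARGINALS; CLUSTER VARIATION METHOD; ENTROPY; MARKOV RANDOM FIELD; NORMALISING CONSTANT; SECRET SHARING; TREEWIDTH

## 1. INTRODUCTION

A probabilistic expert system holds its beliefs in small tables, together with a rule that turns the tables into a joint probability. Lauritzen and Spiegelhalter (1988), henceforth LS, describe four such local representations. In the last of them the tables are marginals on the cliques $C_i$ of a triangulated graph, with separators $S_i$, and the rule is

$$p(\omega)=\prod_i \frac{p(\omega_{C_i})}{p(\omega_{S_i})}. \tag{1.1}$$

This is their equation (7.4). It contains no unknown normalising constant, a fact which they use in passing from marginals to potentials and in calculating specific probabilities (their Sections 9.4 and 11.2).

The price is the fill-in, which may create very large cliques in a sparse network. It is well known that marginals are then hard to compute. But suppose that they were supplied free of charge, exactly, and on all sets up to some size. One might hope that the fill-in could now be dispensed with, and that a rule resembling (1.1) would give roughly the right answer. There are grounds for this hope. Before evidence arrives, the joint probability is a product of ratios of marginals on single families. After it arrives, the marginals on the cliques of the moral graph still determine the posterior uniquely.

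We show that the hope fails almost as badly as it could. There are sparse networks of $n$ binary nodes for which marginals on $cn/(\log n)^3$ nodes, converted into factors in any prescribed way, leave the probability wrong by a factor exponential in $n/(\log n)^2$.

Some limitations should be made clear. Our bounds concern the form of a representation and say nothing about running time. The rule may depend on the graph in any way, but it must be chosen before the numerical tables, and the error is that of the worst case. Like LS, we allow logical links; Section 9.3 says what survives without them.

Section 2 states the results and relates them to earlier work. Section 3 explains the idea informally on a small example. The formal argument occupies Sections 4 to 7, and Section 8 carries it over to arbitrary graphs. Section 9 contains extensions and open questions.

## 2. ISSUES IN LOCAL REPRESENTATION

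### 2.1. *Local Sums*

Fix an acyclic directed graph on a set $V$ of binary nodes, and a set $E\subseteq V$ of *findings*, each observed in state 0. An assignment of conditional probability tables $\kappa_v$, $v\in V$, defines a prior $p$, a probability $Z$ of the evidence, and a posterior $p^*$. We consider assignments under which the all-zero configuration $\mathbf 0$ has positive probability. Logarithms are to base 2. Our three *targets* are

$$\log p^*(\mathbf 0),\qquad H(p^*),\qquad \log Z,$$

where $H$ denotes entropy.

The *view* of a set $A\subseteq V$ consists of the marginal tables $p_A$ and $p^*_A$ and the tables $\kappa_v$, $v\in A$. A *local sum of order $k$* is an expression

$$L=\sum_{|A|\le k}F_A(\text{view of }A). \tag{2.1}$$

The real-valued functions $F_A$ may depend on the graph, on $E$ and on the target. They need not be bounded, continuous or computable. All sets of at most $k$ nodes may occur, whether connected or not.

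Suppose that the moral graph has a triangulation with cliques of at most $\gamma$ nodes. Applying (1.1) to $p^*$ shows that the first two targets are exactly local sums of order $\gamma$. So is the third, because

$$\log Z=H(p^*)+\sum_{v}\mathrm E_{p^*}\log\kappa_v .$$

### 2.2. *Results*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all integers $n\ge2$ and $k$ with $2\le k\le cn/(\log n)^3$, there is an acyclic directed graph on $n$ binary nodes, each with at most two parents and two children, together with a set of findings, such that the following holds. For each of the three targets, every local sum of order $k$ is in error by at least*

$$\frac{cn}{(\log k)^2}$$

*for some assignment of tables with entries in $\{0,\tfrac12,1\}$.*

The entropy lies between 0 and $n$, so a constant approximates it to within $n/2$, and order $n$ gives it exactly. There is thus room to strengthen the theorem only by logarithmic factors.

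Now consider an undirected graph $G$. Its *treewidth* $\tau$ is one less than the smallest value of $\gamma$ over its triangulations. A *pairwise field* on $G$ is a distribution $p$ equal to $Z^{-1}$ times a product of non-negative potentials on nodes and edges. Here the view of $A$ consists of $p_A$ and all potentials whose domains meet $A$, and the targets are $\log p(\mathbf 0)$, $H(p)$ and $\log Z$. As before, each target is exactly a local sum of order $\tau+1$.

**Theorem 2.** *There are absolute constants $r_0$, $c_0$ and $\tau_0$ with the following property. Let $G$ be any graph of treewidth $\tau\ge\tau_0$, with $r_0$ states at each node. For each target, every local sum of order at most $\tau/(\log\tau)^{c_0}$ is in error by at least $\tau/(\log\tau)^{c_0}$ for some pairwise field on $G$ with potentials valued in $\{0,1\}$ and $p(\mathbf 0)>0$.*

Theorem 1 is proved from first principles. Theorem 2 also uses three published results on graphs, stated in Section 8.

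Both theorems follow by averaging. A *lottery* is a probability distribution on finitely many assignments of tables. We call two lotteries *$k$-matched with gap $\Delta$* if

(a) the view of each set of at most $k$ nodes has the same distribution under both, and

(b) each target is constant under each lottery, and its two values differ by $\Delta$.

By (a), a local sum of order $k$ has the same mean under both lotteries. By (b), this mean is at least $\Delta/2$ away from one of the two values of the target. Hence *if $k$-matched lotteries with gap $\Delta$ exist, every local sum of order $k$ is in error by at least $\Delta/2$ for some assignment occurring in them.* This is the usual link between bounded indistinguishability and low-degree approximation; see Bogdanov *et al.* (2016).

### 2.3. *Earlier Work*

Approximate versions of (1.1) go back to Kikuchi (1951), and underlie the region-based methods of Yedidia *et al.* (2005); Pelizzola (2005) gives a review. These methods replace the entropy by a weighted sum of marginal entropies. When the regions and weights are chosen from the graph, this is a special case of (2.1). Pakzad and Anantharam (2005) relate exactness of such approximations to junction trees, and Schlijper (1983) proves convergence with growing regions for translation-invariant lattice models. Exact product formulae in marginals are studied by Studený (2005). Those which Kashimura and Takemura (2015) associate with undirected graphs are assembled from triangulations.

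The lower bounds known to us are of two other kinds. Cooper (1990), Chandrasekaran *et al.* (2008) and Kwisthout *et al.* (2010) show, under complexity assumptions, that inference is expensive. They do not suppose the marginals to be given. The bounds of Grigoriev (2001) and Schoenebeck (2008) for convex relaxations are unconditional and reach linear order, but they exploit locally consistent tables that belong to no joint distribution. Our tables are the true marginals, so the error lies wholly in the rule that combines them.

Airey *et al.* (2022) find hypergraphs that look alike locally and have exponentially different numbers of colourings, but they do not match the marginals. Kumar *et al.* (2026) study distributions with matching local marginals and connect these with failure of the Markov property. Indeed, two distributions that factorise on one graph and share its clique marginals are equal. This is why we compare lotteries and not single distributions.

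Our construction borrows from cryptography. Hiding information in values of polynomials is due to Shamir (1979), and multiplying such values to Ben-Or *et al.* (1988). Ishai *et al.* (2003) introduced circuits protected against inspection of a limited number of wires, and Goudarzi *et al.* (2018) combine random masks with fast transforms for a related purpose. We need a particular protection, against a nearly linear number of inspections and exact for every choice of them, and we prove it in Section 5.2.

## 3. SIMPLE EXAMPLE

We calculate modulo 5. Let $x$ and $y$ be independent, uniformly distributed polynomials of degrees at most 1 and 2. At each of four *sites* $z=0,1,2,3$ a test reports that

$$y(z)=b_z\,x(z),$$

where the multiplier $b_z$ is part of the table for that test. The first lottery takes $b_z=z+\beta$ and the second takes $b_z=z^2+\beta$, with $\beta$ uniform.

A polynomial of degree at most 3 with four roots is zero. The evidence therefore says that $y=(z+\beta)x$ in the first case and $y=(z^2+\beta)x$ in the second. In the first case all 25 values of $x$ remain possible. In the second, $x$ must be one of the 5 constants. Thus $Z=1/125$ or $Z=1/625$.

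At a single site nothing distinguishes the cases. The multiplier is uniform, the prior of $(x(z),y(z))$ is uniform, and in the posterior $x(z)$ is uniform with $y(z)=b_zx(z)$. Any product of positive factors, one for each site, must therefore sometimes miss $Z$ by a factor of at least $\sqrt5$.

With higher degrees the gap grows, and many sites can be inspected together. A difficulty remains, however. The polynomials must be generated inside a sparse network, whose other nodes can also be inspected. In our example a node holding the slope of $x$ would reveal the lottery at once.

We make two changes. First, the second lottery will confine $x$ to the multiples of an irreducible polynomial of high degree. This restriction cannot be seen from the remainder of $x$ modulo any polynomial of low degree. Secondly, we generate $x$ as a sum of six products $a_ju_j$, with the $a_j$ fixed and the $u_j$ random, and we evaluate only the $u_j$. For suitable $a_j$, a small set of nodes then reveals nothing about $x$ beyond one such remainder. We use homogeneous polynomials, so that leading coefficients also count as remainders.

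## 4. FORMS AND NOTATION

Let $\mathbb F$ be the field with $q=2^s$ elements, where $s\ge7$, and put

$$d=q/8,\qquad t=q/128 .$$

Let $R_m$ be the space of *forms*, i.e. homogeneous polynomials, of degree $m$ in $X$ and $Y$ over $\mathbb F$. It has dimension $m+1$, and we set $R_{-1}=\{0\}$. For $z\in\mathbb F$ write $f(z)$ for $f(z,1)$. Setting $Y=1$ identifies $R_m$ with the polynomials of degree at most $m$. In particular, a member of $R_m$ that vanishes at more than $m$ points $z$ is zero.

For a non-zero form $Q$, let $(Q)_m$ denote the space of its multiples in $R_m$. If $Q$ and $Q'$ have degrees $e,e'\le m$ and greatest common divisor $D$, then

$$(Q)_m+(Q')_m=(D)_m\qquad\text{whenever } e+e'\le m+1. \tag{4.1}$$

To see this, let $g$ be the degree of $D$. The intersection of the two spaces consists of the multiples of the least common multiple, and has dimension $m-e-e'+g+1\ge0$. Their sum thus has dimension $m-g+1$, and it is contained in $(D)_m$, which has the same dimension.

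Fix $m\ge1$, and let $\phi$ be an $\mathbb F$-linear functional on $R_{2m}$. A non-zero form $Q$ of degree at most $2m$ *annihilates* $\phi$ if $\phi$ vanishes on $(Q)_{2m}$. Non-zero multiples of $Q$ of degree at most $2m$ then annihilate $\phi$ too. By (4.1), *if two annihilators have degrees totalling at most $2m+1$, their greatest common divisor is an annihilator.*

Let $\rho(\phi)$ be the least degree of an annihilator. The map $Q\mapsto\phi(Q\,\cdot)$ from $R_{m+1}$ to the dual of $R_{m-1}$ has a non-trivial kernel, so $\rho(\phi)\le m+1$. Also $\rho(\phi)=0$ only if $\phi=0$. Finally, let $T_\phi$ be the linear map $a\mapsto\phi(a\,\cdot)$ from $R_m$ to its dual.

The next facts belong to the classical theory of apolarity of binary forms (see Iarrobino and Kanev, 1999). We prove them in the crude form that we need.

**Lemma 1.**

(a) *At most $2q^{2r}$ functionals have $\rho(\phi)=r$.*

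(b) *The rank of $T_\phi$ is at least $\rho(\phi)/2$.*

(c) *Let $\Phi$ be a linear space of functionals, all with $\rho(\phi)\le r$, where $3r\le2m$. Then a single form of degree at most $2r$ annihilates every member of $\Phi$.*

*Proof.* (a) Up to scalar multiples there are $(q^{r+1}-1)/(q-1)\le2q^r$ non-zero forms $Q$ of degree $r$. Each annihilates $q^r$ functionals, since $(Q)_{2m}$ has codimension $r$.

(b) Let the rank be $j$. If $j\ge m$, then $\rho(\phi)\le m+1\le2j$. Otherwise the subspaces $X^{m-j}R_j$ and $Y^{m-j}R_j$, each of dimension $j+1$, contain non-zero members $X^{m-j}Q_1$ and $Y^{m-j}Q_2$ of the kernel of $T_\phi$. These are annihilators of degree $m$, so their greatest common divisor is an annihilator. It divides both $X^{m-j}Q_1Q_2$ and $Y^{m-j}Q_1Q_2$. Hence it divides $Q_1Q_2$ and has degree at most $2j$.

(c) For each $\phi\in\Phi$ choose an annihilator $Q_\phi$ of least degree. It divides every annihilator of $\phi$ of degree at most $2r$, since otherwise their greatest common divisor would be an annihilator of smaller degree. The least common multiple of $Q_\phi$ and $Q_{\phi'}$ has degree at most $2r$ and annihilates $\phi+\phi'$. It is therefore divisible by $Q_{\phi+\phi'}$.

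Let $Q$ be the least common multiple of all the $Q_\phi$, and let $\pi^i$ be one of the prime powers in its factorisation. By the preceding paragraph, the $\phi$ for which $\pi^i$ does not divide $Q_\phi$ form an additive subgroup of $\Phi$. This subgroup is proper, so $\pi^i$ divides $Q_\phi$ for at least half of all $\phi\in\Phi$. Summing over the prime powers shows that the average degree of $Q_\phi$ is at least $\frac12\deg Q$. Thus $\deg Q\le2r$, and $Q$ annihilates every $\phi\in\Phi$. ∎

## 5. BASIC OPERATIONS

### 5.1. *Evaluation*

A *program* is a sequence of *registers* holding elements of $\mathbb F$. Each register is either an input or is obtained in one *step* as $w+\lambda w'$, where $w$ and $w'$ are earlier registers and $\lambda$ is a constant. We recall the additive fast Fourier transform (Cantor, 1989; Lin *et al.*, 2014).

Choose additive subgroups $U_0\subset U_1\subset\dots\subset U_s=\mathbb F$ with $|U_j|=2^j$, and put

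$$W_j(X)=\prod_{z\in U_j}(X-z).$$

This polynomial has degree $2^j$ and is constant on each coset of $U_j$. The products of subsets of $W_0,\dots,W_{s-1}$ have degrees $0,1,\dots,q-1$, and we use them as a basis.

A polynomial of degree less than $2^{j+1}$ can be written $f_0+W_jf_1$, where $f_0$ and $f_1$ have degree less than $2^j$. Their coordinates are the two halves of its own. A coset of $U_{j+1}$ splits into two cosets of $U_j$, and on each of these the polynomial agrees with $f_0+\lambda f_1$ for some constant $\lambda$. So $2^{j+1}$ steps reduce evaluation on the coset to two problems of half the size.

It follows that *for $m<q$, a program with $q(s+1)$ registers takes the coordinates of $u\in R_m$ to all the values $u(z)$, $z\in\mathbb F$.* Of its $q$ inputs, $m+1$ are free and the others are zero. Every register is a linear functional of $u$.

### 5.2. *Masking*

Let $m$ be $d$ or $2d$. A *source* consists of six copies of this program, applied to the components of $u=(u_1,\dots,u_6)\in R_m^6$. It has $6q(s+1)\le q^2$ registers. Given $a_1,\dots,a_6\in R_m$, we say that the source *represents* the form

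$$\mu(u)=a_1u_1+\dots+a_6u_6\in R_{2m}.$$

The registers themselves do not depend on the $a_j$.

**Lemma 2.** *The $a_j$ can be chosen so that $\mu$ maps onto $R_{2m}$ and the following holds. For every set $I$ of at most $t$ registers there is a non-zero form $Q_I$ of degree at most $6t$ such that, when $u$ is uniform on $\mu^{-1}(x)$, the joint distribution of the registers in $I$ depends only on $x$ modulo $Q_I$.*

*Proof.* Choose the $a_j$ independently and uniformly. For a functional $\phi$ on $R_{2m}$, the functional $\phi\circ\mu$ on $R_m^6$ has components $T_\phi a_1,\dots,T_\phi a_6$. By Lemma 1(b), it equals any prescribed functional with probability at most

$$q^{-6\operatorname{rank}T_\phi}\le q^{-3\rho(\phi)}.$$

For $i\in\{0,t\}$, let $\mathcal L_i$ be the set of linear combinations of at most $i$ registers. Then $|\mathcal L_i|\le(q^2\cdot q)^i=q^{3i}$. By Lemma 1(a), the probability that $\phi\circ\mu\in\mathcal L_i$ for some $\phi$ with $\rho(\phi)>3i$ is at most

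$$q^{3i}\sum_{r>3i}2q^{2r}q^{-3r}=\frac{2}{q-1}<\frac12 .$$

We may therefore fix the $a_j$ so that

$$\phi\circ\mu\in\mathcal L_i\ \Longrightarrow\ \rho(\phi)\le3i\qquad(i=0,t). \tag{5.1}$$

The case $i=0$ says that $\phi\circ\mu=0$ only for $\phi=0$. Hence $\mu$ is onto.

Given $I$, let $K\subseteq R_m^6$ be the subspace on which all registers in $I$ vanish. Let $\Phi$ be the space of functionals that vanish on $\mu(K)$. For $\phi\in\Phi$, the functional $\phi\circ\mu$ vanishes on $K$, and so is a linear combination of the registers in $I$. Thus $\rho(\phi)\le3t$ by (5.1). Since $9t\le2m$, Lemma 1(c) gives a form $Q_I$ of degree at most $6t$ that annihilates all of $\Phi$. By duality,

$$(Q_I)_{2m}\subseteq\mu(K).$$

If $x'\equiv x$ modulo $Q_I$, then $x'-x=\mu(w)$ for some $w\in K$. Translation by $w$ is a bijection from $\mu^{-1}(x)$ to $\mu^{-1}(x')$, and it changes no register in $I$. ∎

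## 6. THE NETWORK

### 6.1. *The Graph*

Take two sources as in Lemma 2. The first has input $u\in R_d^6$ and represents $x=\sum a_ju_j\in R_{2d}$. The second has input $u'\in R_{2d}^6$ and represents $y=\sum a'_ju'_j\in R_{4d}$.

For every $z\in\mathbb F$ there is a *site*. It receives the twelve registers $u_j(z)$ and $u_j'(z)$, forms $x(z)$ and $y(z)$ using the constants $a_j(z)$ and $a'_j(z)$, and finally computes

$$y(z)-b_z\,x(z). \tag{6.1}$$

Only the multipliers $b_z$ will vary between assignments.

To obtain a causal network, fix a basis of $\mathbb F$ over the field of two elements, and replace each register by $s$ binary nodes. The free input bits have no parents and are fair coins. The other input bits are constantly zero.

Multiplication by a constant is given by an $s\times s$ binary matrix. We provide one node for each entry. It copies the appropriate bit of the operand if the entry is 1, and is zero otherwise. Sums are formed by nodes that add their two parents modulo 2. A step thus needs $O(s^2)$ nodes, and *the graph does not depend on the constant*. Inserting binary trees of copying nodes limits each node to two children, at the cost of at most one new node per link.

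The findings are the $s$ bits of (6.1) at every site.

There are $O(qs)$ steps in the sources and $O(q)$ in the sites. The number of nodes is therefore at most

$$Cqs^3 \tag{6.2}$$

for an absolute constant $C\ge1$.

We record what each node depends on, counting a copying node with its original.

(i) A node in a source has a fixed table. Its state is a fixed function of at most two registers of that source.

(ii) A node in site $z$ has a table determined by $b_z$. Its state is a fixed function of $b_z$ and six registers from each source.

### 6.2. *The Two Lotteries*

Fix $P\in R_d$ such that $P(X,1)$ is irreducible of degree $d$. Then $P$ is an irreducible form, is coprime to $Y$, and has $P(z)\ne0$ for all $z\in\mathbb F$.

For $\theta\in\{0,1\}$ and $f\in R_{2d}$, the assignment $(\theta,f)$ has multipliers

$$b_z=f(z)+\frac{\theta}{P(z)} .$$

Lottery $\theta$ chooses $f$ uniformly from $R_{2d}$.

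### 6.3. *Absorption of Evidence*

If $\theta=0$, the findings say that $y-fx\in R_{4d}$ vanishes at all $q=8d$ points. They are thus equivalent to

$$y=fx,\qquad x\in R_{2d}\text{ arbitrary}. \tag{6.3}$$

If $\theta=1$, they say that $P(y-fx)-Y^{3d}x\in R_{5d}$ vanishes at all $q$ points, and so is zero. Then $P$ divides $x$, and the findings are equivalent to

$$x=Pw,\qquad y=fx+Y^{3d}w,\qquad w\in R_d\text{ arbitrary}. \tag{6.4}$$

In either case there are $q^{2d+1-\theta d}$ admissible pairs $(x,y)$. By Lemma 2, $x$ and $y$ are independent and uniform under the prior. Hence

$$Z=q^{-(4d+1)-\theta d}.$$

Let $M$ be the number of coins. The posterior is uniform on $2^MZ$ configurations, one of which is $\mathbf 0$. Therefore

$$-\log p^*(\mathbf 0)=H(p^*)=M+\log Z .$$

We conclude that *each target is constant under each lottery, and its two values differ by $ds=qs/8$.*

### 6.4. *Matching the Views*

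**Lemma 3.** *For every set $A$ of at most $t/6$ nodes there is a form $h\in R_{2d}$ such that, for all $f\in R_{2d}$, the view of $A$ is the same under $(1,f)$ as under $(0,f+h)$.*

*Proof.* By (i) and (ii), there are sets $I$ and $I'$ of at most $t$ registers in the two sources, and a set $J$ of at most $t$ sites, with the following properties. The tables of $A$ are determined by $(b_z)_{z\in J}$. The states of $A$ are determined by these multipliers and the registers in $I\cup I'$.

Take $Q_I$ and $Q_{I'}$ from Lemma 2, and put

$$Q=Q_I\,Q_{I'}\prod_{z\in J}(X-zY).$$

Its degree is at most $13t<16t=d$, so $Q$ is coprime to $P$. By (4.1) in degree $3d$, there is an $h\in R_{2d}$ with

$$Ph\equiv Y^{3d}\pmod Q. \tag{6.5}$$

This $h$ does not depend on $f$. We compare the three parts of the view in turn.

*Tables.* For $z\in J$ we have $Q(z)=0$, so (6.5) gives $h(z)=1/P(z)$. The assignments $(1,f)$ and $(0,f+h)$ thus have the same multipliers on $J$. They give $A$ the same tables, and they make its states the same function of the registers in $I\cup I'$.

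*Prior marginals.* The prior distribution of the registers does not depend on the assignment. So the prior marginals of $A$ agree.

*Posterior marginals.* The evidence depends on the coins only through $(x,y)$. Under either posterior, given $(x,y)$, the inputs $u$ and $u'$ are therefore independent and uniform among those representing $x$ and $y$. By Lemma 2, the conditional distribution of the registers in $I\cup I'$ depends only on $x$ and $y$ modulo $Q$, and in the same way for both assignments. It remains to compare the distributions of this pair of remainders.

Under $(0,f+h)$, equation (6.3) shows that $x$ is uniform modulo $Q$ and $y=(f+h)x$.

Under $(1,f)$, equation (6.4) shows that $x$ is uniform on $(P)_{2d}$. By (4.1),

$$(P)_{2d}+(Q)_{2d}=R_{2d},$$

so $x$ is again uniform modulo $Q$. By (6.5),

$$y=fx+Y^{3d}w\equiv fx+hPw=(f+h)x\pmod Q .$$

In both cases, then, the remainder of $x$ is uniform and the remainder of $y$ is the same function of it. ∎

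The map $f\mapsto f+h$ permutes $R_{2d}$. Hence *the two lotteries are $k$-matched with gap $qs/8$ for every $k\le t/6=q/768$.*

## 7. SIZE OF THE ERROR

We can now prove Theorem 1. Given $n$ and $k$, let $q=2^s$ be the least power of 2 with $q\ge768k$. Then $q<1536k$ and $7\le s\le12\log k$.

Suppose that $c\le1/(1536C)$. The assumption $k\le cn/(\log n)^3$ gives $q\le n$, so $s\le\log n$, and then $Cqs^3\le n$. By (6.2) there is room for

$$\nu=\left\lfloor\frac{n}{Cqs^3}\right\rfloor\ge\frac{n}{2Cqs^3}$$

disjoint copies of the network. Add isolated nodes, constantly zero, to bring the total to $n$.

In lottery $\theta$, all copies use the same $\theta$ and choose their forms $f$ independently. Prior and posterior are products over the copies. The view of a set is thus determined by the views of its intersections with them. If the set has at most $k$ nodes, these views are independent under either lottery, and each has the same distribution under both. The targets add over the copies. So the lotteries are $k$-matched with gap

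$$\Delta=\frac{\nu qs}{8}\ge\frac{n}{16Cs^2}\ge\frac{n}{2304\,C(\log k)^2}. \tag{7.1}$$

The averaging argument of Section 2.2 gives Theorem 1 with $c=1/(4608C)$. ∎

## 8. TRANSFER TO ARBITRARY GRAPHS

Call a set $\mathcal T$ of nodes in a graph *well linked* if, for every set $B$ of nodes, at least $\min(|\mathcal T\cap B|,|\mathcal T\setminus B|)$ edges leave $B$. We use the following results. All implied constants are absolute, and the parameters are taken to be sufficiently large.

1. A graph of treewidth $\tau$ has a topological minor, and hence a subgraph, of maximum degree 3 and treewidth at least $\tau/(\log\tau)^{O(1)}$ (Chekuri and Chuzhoy, 2015).

2. A graph of treewidth $\tau'$ has a well-linked set of $\Omega(\tau')$ nodes (Reed, 1997).

3. A well-linked set $\mathcal T$ can be partitioned into groups of at most $(\log|\mathcal T|)^{O(1)}$ nodes with the following property. Any collection of disjoint pairs from $\mathcal T$ that uses at most one node of each group can be joined by paths, with each edge lying on $O(1)$ of the paths (Chuzhoy, 2016).

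Let $G$ have large treewidth $\tau$. Applying these results in turn gives a subgraph of maximum degree 3 containing at least $n$ groups, where $n=\lfloor\tau/(\log\tau)^{c_1}\rfloor$ for an absolute constant $c_1$.

Take the network and lotteries of Section 7 with this $n$ and with $k=\lfloor cn/(\log n)^3\rfloor$. Give each network node $v$ a *home* in $G$, using distinct groups for distinct nodes. Each network node lies on at most four links, so the links can be split greedily into seven matchings. Apply result 3 to each matching. Every link $w\to v$ then has a path joining the homes of $w$ and $v$. Since the subgraph has maximum degree 3, each node of $G$ lies on $O(1)$ paths.

Say that a node $g$ of $G$ *carries* $w$ if it is the home of $w$ or lies on the path of some link $w\to v$. There is an absolute bound $\ell$ on the number of network nodes that $g$ carries. The nodes carrying $w$ form a connected set, and the home of $v$ carries $v$ and its parents.

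Put $r_0=2^\ell$. Let the state of $g$ encode one bit for each node that it carries, with state 0 encoding all zeros. Define potentials with values 0 and 1 as follows.

(a) The potential at each node forbids the states not used by the encoding.

(b) The potential on each edge requires its ends to agree about every network node that both carry.

(c) The potential at the home of $v$ also requires that $\kappa_v$ be positive at the encoded states of $v$ and its parents, and that $v$ be in state 0 if it is a finding.

By connectedness, all copies of a bit agree. The configurations of positive weight thus correspond one to one with the support of $p^*$. Both distributions are uniform on their supports, so the field has

$$\log Z=H(p)=-\log p(\mathbf 0)=H(p^*).$$

Only the potentials in (c) vary with the assignment. The view of a set $A$ in $G$ is therefore a fixed function of the network view of the at most $\ell|A|$ nodes that it carries.

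We have obtained lotteries on $G$ that are $\lfloor k/\ell\rfloor$-matched with the gap (7.1). Both $\lfloor k/\ell\rfloor$ and half of this gap are at least $\tau/(\log\tau)^{c_0}$, for a suitable $c_0$ and all large $\tau$. This proves Theorem 2. ∎

## 9. EXTENSIONS

Throughout this section the network, the order $k$ and the gap $\Delta$ are those of Section 7.

### 9.1. *Hypothesising and Withdrawing Evidence*

LS also consider conditioning on hypothetical states and retracting findings. Neither operation helps if it is applied to few nodes. The effect on $A$ of hypothesising states at $B$ is already contained in the view of $A\cup B$.

Withdrawing at most $k$ findings leaves at least $q-k>5d$ sites fully observed in each copy. These still imply (6.3) or (6.4), and so they imply the withdrawn findings. The posterior does not change. Thus *Theorem 1 remains true if each view also includes the posterior marginals after every withdrawal of at most $k$ findings.*

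### 9.2. *Ratios*

One might try to approximate $Z$ itself by a ratio $L/L'$ of local sums, each of order at most $k/2$, with $L'$ non-zero. Let $\eta$ be the geometric mean of the two values of $Z$. If the ratio were always within a factor smaller than $2^{\Delta/2}$ of $Z$, then

$$(L-\eta L')L'$$

would be positive throughout one lottery and negative throughout the other. But the view of $A\cup B$ determines those of $A$ and $B$. The expression is therefore a local sum of order $k$, and has the same mean under both lotteries. Hence *no such ratio approximates $Z$ to within a factor smaller than $2^{\Delta/2}$ for all assignments.* The same argument applies to $p^*(\mathbf 0)$.

### 9.3. *Positive Tables*

Suppose that the functions $F_A$ are continuous, also at tables with zero entries. This is so for weighted sums of marginal entropies. Mix each conditional probability table with the uniform table, and let the weight of the latter tend to zero. Since $Z>0$ and $p^*(\mathbf 0)>0$ in the limit, the views and targets converge. Thus *for continuous $F_A$, the bound of Theorem 1 holds for the supremum of the error over strictly positive tables.* We have no such result for tables bounded away from zero by a fixed constant.

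### 9.4. *Some Open Questions*

Our bounds concern what can be read from the marginals before and after the whole body of evidence is absorbed. If the findings are absorbed one at a time, the chain rule gives $Z$ from single-node marginals of $|E|$ different distributions. It would be interesting to know the best trade-off between order, error and the number of intermediate distributions.

The constant $r_0$ in Theorem 2 is large, and we do not know whether two states suffice on every graph.

Finally, the logarithms in Theorem 1 come from the cost of evaluating polynomials by a sparse binary network. We do not know whether they can be removed. In particular, we leave open whether, on graphs of bounded degree, an entropy error of $\varepsilon n$ can be achieved with an order that depends only on $\varepsilon$ and the degree. Theorem 1 shows that such an order would have to grow at least exponentially in $\varepsilon^{-1/2}$.
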